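\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\def\endproof{\hspace*{\fill}~$\blacksquare$}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Worst-case rate and power loss of $k$-wise distributed source coding for Gaussian fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider sensors that sample a Gaussian field with exponential covariance, and a terminal that decodes at most $k$ whole sources at a time, side information included. Rates are computed from high-resolution entropies and time sharing is allowed. For sensors in the plane, we show that every point of the Slepian-Wolf region can be reached with $O(1/\log k)$ extra bits at each sensor. The bound is uniform in the number and placement of the sensors, the correlation length and a common level of measurement noise. Its order is optimal. In three or more dimensions the worst-case loss does not tend to zero. The same orders hold for the worst-case relative excess in sum power, under fine quantization with arbitrary channel gains and no peak power limit. For noiselessly observed Mat\'ern fields of smoothness $\nu$ in dimension $d\geq2$, the worst-case loss tends to zero if and only if $\nu+d/2\leq3/2$. Equivalently, these results describe how well $k-1$ selected observations can replace an arbitrary design in kriging.
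\end{abstract}

\section{Introduction}
\label{sec:intro}

Sensors that sample a physical field at nearby sites produce correlated data. By the Slepian-Wolf theorem \cite{sw}, they can exploit all of this correlation without talking to each other, provided that the terminal decodes the $n$ sources together. A decoder that handles only a few sources at a time is much simpler. Roumy and Gesbert \cite{rg} optimized rates and powers when the sources are decoded in disjoint pairs. Li and Ramamoorthy \cite{lr} allowed a decoded source to be reused as side information, and solved the resulting problems with arborescences and matching forests.

The experiments of \cite{lr} place the sensors in the plane and give them the covariance $e^{-c|x_i-x_j|}$. In these experiments pairwise decoding comes close to the $n$-source limit, and \cite{lr} ends by proposing to decode three or more sources at a time. This raises a basic question. Given $\epsilon>0$, is there a decoder size $k$ that reaches every Slepian-Wolf rate point within $\epsilon$ bits at each sensor, however many sensors there are and wherever they stand? The whole region matters here, because different channel gains select different rate points.

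We answer this question for the covariance used in \cite{lr}. The answer depends on the dimension.
\begin{itemize}
\item[i)] {\it Case 1 - Sensors in the plane.}\\
Such a $k$ exists. The worst-case loss has exact order $1/\log k$, so the smallest sufficient $k$ is $2^{\Theta(1/\epsilon)}$.
\item[ii)] {\it Case 2 - Sensors in three or more dimensions.}\\
For small $\epsilon$ no such $k$ exists.
\end{itemize}
On a line and without measurement noise the field is Markov, and $k=3$ loses nothing. We also show that the model of \cite{lr} is a borderline case. Among noiselessly observed Mat\'ern fields in the plane, it is the smoothest one whose worst-case loss tends to zero.

An example explains where the loss comes from. Put one sensor at distance one from a line. Put the others in two staggered rows along the line, with spacing $\lambda$ and with the rows $\lambda$ apart. Together the rows reveal an average of the slope of the field across the line, and this helps to predict the distant sensor. Each nearby pair gives only a very noisy reading of the slope, so a small subset of the sensors learns almost nothing about it. The average over all pairs has variance of order $\log(1/\lambda)$. For two layers of sensors along a plane in $\R^3$, the corresponding variance stays bounded. These facts give the two lower bounds.

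The main work is to show that no planar placement is worse than this one by more than a constant factor. We extend the field to $\R^3$, where prediction is governed by a fourth-order differential equation. A weighted inequality of Mayboroda and Maz'ya \cite{mm} prevents the slope of the solution from growing at small scales. Where the slope is large, the sensors must lie close to a line, and Jones's traveling salesman theorem \cite{jones} then limits how many such sensors there can be.

Section \ref{sec:formulation} states the model and the results and discusses earlier work. Section \ref{sec:planar} proves the planar upper bound. Section \ref{sec:other} proves the lower bounds and treats the other fields. Section \ref{sec:conclusion} lists what remains open.

\section{Problem formulation and overview of related work}
\label{sec:formulation}

Let $X$ be a centered Gaussian field on $\R^d$ with covariance $e^{-c|y-z|}$, $c>0$. Sensors stand at distinct sites $x_1,\dots,x_n$ and observe
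\[
Y_i=X(x_i)+\tau N_i,
\]
where $\tau\geq0$ and the $N_i$ are standard Gaussian variables, independent of each other and of $X$. Observations at different times are independent and identically distributed. We often index a sensor by its site. Logarithms are to base two.

As in the experiments of \cite{lr}, rates are computed from differential entropies $h$. For disjoint sets $A,B$ of sensors we put
\begin{equation}\label{eq:entropy}
H(Y_A|Y_B)=h(Y_A|Y_B)+\kappa|A|.
\end{equation}
For a fixed placement, this differs from the conditional entropy of the observations quantized with step $2^{-\kappa}$ by a term that vanishes as $\kappa\to\infty$. The Slepian-Wolf region $\mathcal S$ consists of the vectors $\mathbf R$ with $\sum_{i\in A}R_i\geq H(Y_A|Y_{A^c})$ for all $A$.

\begin{definition}{\it $k$-wise property of a rate assignment.}
A vector $\mathbf R$ is $k$-wise valid if the sensors can be partitioned into groups $G_1,G_2,\dots$, with helper sets $A_j\subseteq G_1\cup\dots\cup G_{j-1}$, such that $|G_j|+|A_j|\leq k$ and
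\[
\sum_{i\in B}R_i\geq H(Y_B|Y_{(G_j\setminus B)\cup A_j})\qquad\text{for all $j$ and all } B\subseteq G_j .
\]
The convex hull of the $k$-wise valid vectors is denoted by $\mathcal S_k$.
\end{definition}

For $k=2$, validity is the generalized pairwise property of \cite{lr}. The convex hull accounts for time sharing.

\begin{definition}{\it Worst-case loss.}
$\Gamma_d(k)$ is the infimum of the numbers $\epsilon\geq0$ such that $\mathcal S+(\epsilon,\dots,\epsilon)\subseteq\mathcal S_k$ for all $n$, all placements in $\R^d$, all $c>0$ and all $\tau\geq0$.
\end{definition}

This quantity does not depend on $\kappa$, and it is nonincreasing in $k$.

\begin{theorem}\label{th:main}
There are an absolute constant $C$ and constants $C_d$ such that, for all $k\geq2$,
\[
\frac1{C\log k}\leq\Gamma_2(k)\leq\frac C{\log k},
\qquad\text{and}\qquad
\frac1C\leq\Gamma_d(k)\leq C_d\quad\text{for } d\geq3 .
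\]
The lower bounds already hold with $\tau=0$.
\end{theorem}

The Mat\'ern field of smoothness $\nu>0$ has spectral density proportional to $(c^2+|\xi|^2)^{-\nu-d/2}$. The exponential covariance is the case $\nu=1/2$. Define $\Gamma_{d,\nu}(k)$ in the same way as $\Gamma_d(k)$, using this field and only $\tau=0$.

\begin{theorem}\label{th:matern}
Let $d\geq2$ and $\nu>0$. Then $\Gamma_{d,\nu}(k)\to0$ as $k\to\infty$ if and only if $\nu+d/2\leq3/2$, that is, if and only if $d=2$ and $\nu\leq1/2$.
\end{theorem}

Over orthogonal Gaussian channels with gains $\gamma_i>0$, the sum power of $\mathbf R$ is $\sum_i(2^{R_i}-1)/\gamma_i$ \cite{rg,lr}. We impose no peak power limit. The \emph{power ratio} of an instance is the limit, as $\kappa\to\infty$, of the minimum sum power over $\mathcal S_k$ divided by the minimum over $\mathcal S$. The next lemma reduces both the rate problem and the power problem to prediction at one site.

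\begin{lemma}\label{lem:reduce}
We have
\begin{equation}\label{eq:kriging}
\Gamma_d(k)=\sup\ \min_{A\subseteq S,\ |A|\leq k-1}\ \frac12\log\frac{\Var(Y_x|Y_A)}{\Var(Y_x|Y_S)},
\end{equation}
where the supremum is over $c$, $\tau$, finite sets $S\subset\R^d$ and sites $x\notin S$. The supremum of the power ratio over all instances and gains is $2^{\Gamma_d(k)}$. Both statements also hold for $\Gamma_{d,\nu}(k)$, with $\tau=0$.
\end{lemma}

\emph{Proof.} Let $\epsilon$ be the right side of \eqref{eq:kriging}. Every point of $\mathcal S$ dominates a convex combination of corner points \cite{edmonds}. At a corner point the sensors are ordered, and $R_i$ is the entropy of $Y_i$ given all its predecessors. Keeping only the best $k-1$ predecessors raises $R_i$ by at most $\epsilon$ and gives a $k$-wise valid vector. Hence $\Gamma_d(k)\leq\epsilon$.

Conversely, place sensors at $S\cup\{x\}$. Every point of $\mathcal S_k$ has $R_x\geq\min_{|A|\leq k-1}H(Y_x|Y_A)$, while some corner point of $\mathcal S$ has $R_x=H(Y_x|Y_S)$. This proves \eqref{eq:kriging}.

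Finally write $R_i=r_i+\kappa$. The regions for $(r_i)$ do not depend on $\kappa$, and the power ratio is the ratio of the two minima of $\sum_i2^{r_i}/\gamma_i$. It is therefore at most $2^{\epsilon}$. If all gains except $\gamma_x$ tend to infinity, the comparison in the previous paragraph shows that this bound is approached. \endproof

Thus the worst-case power ratio is $1+\Theta(1/\log k)$ in the plane, and it stays bounded away from one for $d\geq3$.

We now review related work. Conditioning on a local neighborhood was proposed for Slepian-Wolf networks by Cristescu, Beferull-Lozano and Vetterli \cite{cbv}, and coding in small clusters was studied by Maierbacher and Barros \cite{mb}. In spatial statistics, replacing all predecessors by a few is Vecchia's approximation \cite{vecchia}, and the tendency of a few observations to make the others redundant is called the screening effect. Stein proved asymptotic screening results for lattices \cite{stein02} and for fixed patterns of sites that shrink toward the target \cite{stein11}. Sch\"afer, Sullivan and Owhadi \cite{sso} and Sch\"afer, Katzfuss and Owhadi \cite{sko} proved exponentially accurate screening when the covariance is the Green's function of an elliptic differential operator. Their bounds use a coarse-to-fine order and depend on the homogeneity of the sites. In \eqref{eq:kriging}, both the design and the target are arbitrary. We know of no earlier result that decides whether this quantity tends to zero in dimension two or more.

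The truncation argument at the end of Section \ref{sec:other} is a classical device in spectral synthesis \cite{ah}. Nearly collinear planar sets were also used by Fefferman, Israel and Luli \cite{fil}, to rule out Sobolev extension operators of bounded depth.

\section{Planar case}
\label{sec:planar}

In this section we prove that $\Gamma_2(k)\leq C/\log k$. The letter $C$ denotes absolute constants, $B(z,r)$ is an open ball in $\R^3$, and $F^h$ is the closed $h$-neighborhood of a set $F$ in $\R^3$. A set is $h$-separated if its points are at mutual distance at least $h$.

Identify the plane with $\Pi=\{y_3=0\}\subset\R^3$, and extend $X$ to $\R^3$ with the same covariance. Multiply all observations by $(8\pi c)^{-1/2}$, keeping the names $X$ and $\tau$. The covariance becomes $e^{-c|y-z|}/(8\pi c)$, which is the fundamental solution of $(c^2-\Delta)^2$. In particular,
\begin{equation}\label{eq:crude}
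\E(X(y)-X(z))^2\leq|y-z|,\qquad \E X(y)^2\leq1/c .
\end{equation}

Fix $x\in\Pi$, $\tau>0$ and a finite, possibly empty, set $S_0\subset\Pi$ of sensors. Give the Sobolev space $H^2(\R^3)$, whose elements are continuous, the inner product
\begin{equation}\label{eq:norm}
\langle u,v\rangle=\int\big(\nabla^2u:\nabla^2v+2c^2\nabla u\cdot\nabla v+c^4uv\big)+\tau^{-2}\sum_{y\in S_0}u(y)v(y).
\end{equation}
The integral is the inner product of the reproducing kernel Hilbert space of $X$. Consider a variable $U$ in the closed linear span of $X$ and the noises at $S_0$, and let $u(y)=\E\, UX(y)$. Then $U$ is orthogonal to $Y_{S_0}$ exactly when $\E\, UN_y=-u(y)/\tau$ for all $y\in S_0$. Hence $U\mapsto u$ is an isometry from these variables onto $H^2(\R^3)$ with the norm \eqref{eq:norm}. For a closed set $F\subset\R^3$ it follows that
\begin{equation}\label{eq:dual}
V(F):=\Var(X(x)|Y_{S_0},X_F)=\max\big\{w(x)^2/\|w\|^2:\ w\neq0,\ w|_F=0\big\}.
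\end{equation}
The prediction error corresponds to the unique function $u_F$ that vanishes on $F$ and satisfies
\begin{equation}\label{eq:repr}
\langle u_F,w\rangle=w(x)\quad\text{whenever } w|_F=0 .
\end{equation}
We have $V(F)=u_F(x)=\|u_F\|^2$.

We shall use two standard estimates. First, a smooth bump of height one, supported in a ball of radius $r\leq1/c$ that misses $S_0$, has squared norm at most $C/r$. Second, for all $w\in H^2(\R^3)$ and $\delta>0$,
\begin{equation}\label{eq:hardy}
\int\frac{|\nabla w|^2+c^2w^2}{|y-x|^2}\,dy+\int_{|y-x|\geq\delta}\frac{w^2}{|y-x|^4}\,dy\leq C\Big(\|w\|^2+\frac{w(x)^2}{\delta}\Big).
\end{equation}
The first integral is bounded by Hardy's inequality in $\R^3$. For the second, the one-dimensional Hardy inequality on rays from $x$ gives $\int(w-w(x))^2|y-x|^{-4}\leq4\int|\nabla w|^2|y-x|^{-2}$.

Our aim is to compare $V(T)$ with $V(T^h)$ for a finite nonempty set $T\subset\Pi\setminus\{x\}$. We start from the following inequality, which is due to Mayboroda and Maz'ya \cite{mm}.

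\begin{lemma}\label{lem:mm}
For $\rho>0$ let
\[
\psi_\rho(y)=\frac{3-|y|/\rho}{6\rho}\quad(|y|\leq\rho),\qquad
\psi_\rho(y)=\frac{3-\rho/|y|}{6|y|}\quad(|y|\geq\rho).
\]
If $w\in H^2(\R^3)$ and $w(0)=0$, then
\[
\frac1{2\rho^2}\int_{\mathbb S^2}w(\rho\theta)^2\,d\theta\leq\int\Delta w\,\Delta(\psi_\rho w).
\]
\end{lemma}

\emph{Proof.} A proof is included in the Appendix.

Write $u=u_T$. We measure the slope of $u$ at a point $z\in T$ and a scale $\rho$ by
\[
L(z,\rho)=\Big(\rho^{-5}\int_{B(z,\rho)}u^2\Big)^{1/2}.
\]
The next lemma says that a large slope at a small scale forces $T$ to be flat at larger scales, unless $u$ spends energy there.

\begin{lemma}\label{lem:flat}
Let $z\in T$, $0<\rho\leq r\leq1/c$ and $2r<|z-x|$. Let $\omega$ be the width of the narrowest strip in $\Pi$ that contains $T\cap B(z,r)$. Then
\begin{align}
r\,L(z,\rho)^2&\leq C\int_{B(z,2r)}\big(|\nabla^2u|^2+r^{-2}|\nabla u|^2+r^{-4}u^2\big),\label{eq:top}\\
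\frac{\omega^2}{r}\,L(z,\rho)^2&\leq C\int_{B(z,2r)}|\nabla^2u|^2\Big(\frac{|y_3|}{r}\Big)^{1/6}dy.\label{eq:flat}
\end{align}
\end{lemma}

\emph{Proof.} Both inequalities are homogeneous in $u$ and invariant under scaling. So we may take $z=0$, $r=1$ and $c\leq1$. Write $B=B(0,2)$ and $M=\|u\|_{W^{2,5/3}(B)}$. By the Sobolev embeddings in three dimensions,
\begin{equation}\label{eq:sob}
\|u\|_{L^\infty(B)}+\|u\|_{W^{1,5/2}(B)}\leq CM .
\end{equation}

Fix a smooth cutoff $\zeta$ supported in $B$ and equal to one on $B(0,1)$. Put $\phi=\psi_\rho\zeta^2\geq0$. The function $\phi u$ belongs to $H^2$ and vanishes on $T$ and at $x$, so $\langle u,\phi u\rangle=0$ by \eqref{eq:repr}. The last two terms of \eqref{eq:norm} make nonnegative contributions to this inner product. Dropping them and integrating by parts gives
\[
\int\Delta u\,\Delta(\phi u)\leq2c^2\int\phi u\,\Delta u\leq CM^2 .
\]
In the last step we used \eqref{eq:sob} and $\phi\leq C/|y|\in L^{5/2}(B)$.

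Next consider $\Delta(\zeta u)\Delta(\psi_\rho\zeta u)-\Delta u\,\Delta(\phi u)$. It is supported in $1\leq|y|\leq2$, where $\psi_\rho$ and its first two derivatives are bounded uniformly in $\rho\leq1$. The terms containing $(\Delta u)^2$ cancel. Each remaining term is a bounded coefficient times a derivative of $u$ of order at most two times a derivative of order at most one. By H\"older's inequality and \eqref{eq:sob}, the integral is at most $CM^2$. Lemma \ref{lem:mm}, applied to $\zeta u$, now gives $\int_{\mathbb S^2}u(\rho\theta)^2d\theta\leq C\rho^2M^2$ for every $\rho\leq1$. Integrating over the radius,
\begin{equation}\label{eq:LM}
L(0,\rho)\leq CM .
\end{equation}
Since $M\leq C\|u\|_{W^{2,2}(B)}$, this proves \eqref{eq:top}.

Let $b^2=\int_B|\nabla^2u|^2|y_3|^{1/6}$. Since $|y_3|^{-5/6}$ is integrable on $B$, H\"older's inequality gives $\|\nabla^2u\|_{L^{5/3}(B)}\leq Cb$. Let $g$ be the mean of $\nabla u$ over $B$. Poincar\'e's inequality, the embedding into $L^\infty$ and $u(0)=0$ give
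\[
M\leq C(|g|+b),\qquad |u(y)-g\cdot y|\leq Cb\quad(y\in B).
\]
Because $x$, $T$ and $S_0$ lie in $\Pi$, uniqueness shows that $u$ is even in $y_3$. Hence $g$ is parallel to $\Pi$. Every $y\in T\cap B$ satisfies $|g\cdot y|\leq Cb$, so $\omega|g|\leq Cb$. Also $\omega\leq2$. By \eqref{eq:LM}, $\omega L(0,\rho)\leq C\omega(|g|+b)\leq Cb$, which is \eqref{eq:flat}. \endproof

We now recall Jones's theorem \cite{jones}. For a dyadic square $Q$ in the plane, let $\ell(Q)$ be its side and let $3Q$ be the concentric square of side $3\ell(Q)$. For a bounded planar set $Z$, let $\omega_Z(Q)$ be the width of the narrowest strip containing $Z\cap3Q$. The theorem states that $Z$ lies in a connected set of length at most
\[
C\Big(\operatorname{diam}Z+\sum_Q\omega_Z(Q)^2/\ell(Q)\Big).
\]
Suppose that $Z$ is $\rho$-separated and lies in a disc of radius $a\geq\rho$. If $|Z|\geq2$, a connected set containing $Z$ has length at least $\rho|Z|/2$. Squares with $\ell(Q)<\rho/5$ contribute nothing to the sum, and squares with $\ell(Q)>a$ contribute at most $Ca$ in total. Therefore
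\begin{equation}\label{eq:jones}
\rho|Z|\leq Ca+C\sum_{\rho/5\leq\ell(Q)\leq a}\frac{\omega_Z(Q)^2}{\ell(Q)} .
\end{equation}

Put $\delta=\dist(x,T)$ and $\rho_0=\min(\delta,1/c)/100$. The following lemma is the main estimate. Its constant does not depend on $\rho$.

\begin{lemma}\label{lem:cutoff}
For $0<\rho\leq\rho_0$ there is a smooth function $\chi$, equal to one on $T^\rho$ and supported in the interior of $T^{2\rho}$, such that $\|\chi u\|^2\leq CV(T)$.
\end{lemma}

\emph{Proof.} Mollify the indicator of $T^{3\rho/2}$ at scale $\rho/4$. This gives $\chi$ with $|\nabla^j\chi|\leq C\rho^{-j}$ for $j\leq2$. Let $Z$ be a maximal $\rho$-separated subset of $T$, and write $L(z)=L(z,3\rho)$. The balls $B(z,3\rho)$, $z\in Z$, cover the support of $\chi$ and have bounded overlap. On each of them we have the interpolation inequality $\rho^{-2}\int|\nabla u|^2\leq C\int(|\nabla^2u|^2+\rho^{-4}u^2)$. Since $c\rho\leq1$, the product rule gives
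\begin{equation}\label{eq:product}
\|\chi u\|^2\leq C\|u\|^2+C\rho\sum_{z\in Z}L(z)^2 .
\end{equation}

We split $Z$ into pieces on which Lemma \ref{lem:flat} applies. Let $a(y)=\min(|y-x|,1/c)/100$. Repeatedly select a remaining point $z_i\in Z$ with the largest value $a_i=a(z_i)$, and remove the set $Z_i$ of remaining points in $B(z_i,a_i)$. Then $a_i\geq\rho$, and $|z_i-z_j|\geq\max(a_i,a_j)$ for $i\neq j$. On $B_i=B(z_i,50a_i)$ we have $a_i/2\leq a(y)\leq3a_i/2$ and $|y-x|\geq\delta/2$. A volume comparison shows that the balls $B_i$ have bounded overlap. Lemma \ref{lem:flat} applies at every $z\in Z_i$ with every $r\leq20a_i$, and then $B(z,2r)\subset B_i$.

Fix $i$. For each square $Q$ such that $3Q$ meets $Z_i$, let $z_Q$ maximize $L$ on $Z_i\cap3Q$. Apply \eqref{eq:jones} to the set $\{z\in Z_i:L(z)^2>t\}$. This set misses $3Q$ when $t\geq L(z_Q)^2$. Integrating over $0<t<\max_{Z_i}L^2$, we obtain
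\begin{equation}\label{eq:layers}
\rho\sum_{z\in Z_i}L(z)^2\leq Ca_i\max_{Z_i}L^2+C\sum_{\rho/5\leq\ell(Q)\leq a_i}\frac{\omega_{Z_i}(Q)^2}{\ell(Q)}L(z_Q)^2 .
\end{equation}
Bound the first term by \eqref{eq:top} with $r=20a_i$. Bound the term of $Q$ by \eqref{eq:flat} at $z_Q$ with $r=20\ell(Q)$. This is allowed because $3\rho\leq r$ and $3Q\subset B(z_Q,r)$.

For each side length $\ell$, a point $y$ lies in at most $C$ of the balls $B(z_Q,40\ell)$, and it lies in none unless $\ell\geq|y_3|/40$. The weights $(|y_3|/\ell)^{1/6}$ form a geometric series over these $\ell$. Hence the sum over $Q$ in \eqref{eq:layers} is at most $C\int_{B_i}|\nabla^2u|^2$.

Now sum over $i$, and use $1/a(y)\leq100(c+1/|y-x|)$ and \eqref{eq:hardy}. This gives
\[
\rho\sum_{z\in Z}L(z)^2\leq C\int_{|y-x|\geq\delta/2}\Big(|\nabla^2u|^2+\frac{|\nabla u|^2}{a^2}+\frac{u^2}{a^4}\Big)\leq C\Big(V(T)+\frac{V(T)^2}{\delta}\Big).
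\]
By \eqref{eq:crude}, $V(T)\leq\delta$. The lemma follows from \eqref{eq:product}. \endproof

We can now show that observing the whole field near a planar set adds little to observing it on the set.

\begin{theorem}\label{th:thick}
Let $T\subset\Pi\setminus\{x\}$ be finite and nonempty, and let $\sigma=\min(\dist(x,T),1/c)$. For $0<h\leq\sigma/2$,
\[
V(T)-V(T^h)\leq\frac{C\,V(T)}{\log(\sigma/h)} .
\]
\end{theorem}

\emph{Proof.} Let $\rho_j=2^{-j}\rho_0$, $v_j=u_{T^{\rho_j}}$ and $e_j=V(T)-V(T^{\rho_j})$. By \eqref{eq:repr}, $\|v_j-v_{j-1}\|^2=e_{j-1}-e_j$.

For $j\geq1$ take $\chi$ from Lemma \ref{lem:cutoff} with $\rho=\rho_j$. The function $(1-\chi)u$ vanishes on $T^{\rho_j}$ and equals $u(x)$ at $x$, while $v_j$ vanishes on $T$. Using \eqref{eq:repr} twice,
\[
e_j=u(x)-v_j(x)=\langle v_j,(1-\chi)u\rangle-\langle v_j,u\rangle=-\langle v_j,\chi u\rangle .
\]
The inner product \eqref{eq:norm} is local, and $v_{j-1}$ vanishes near the support of $\chi$. So we may replace $v_j$ by $v_j-v_{j-1}$ in the last expression. By the Cauchy-Schwarz inequality,
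\[
e_j^2\leq C_1V(T)\,(e_{j-1}-e_j)
\]
for an absolute constant $C_1\geq1$. The numbers $t_j=e_j/(C_1V(T))$ lie in $[0,1]$ and satisfy $t_{j-1}\geq t_j(1+t_j)$. If $t_j>0$, then $1/t_j-1/t_{j-1}\geq1/(1+t_j)\geq1/2$. Hence $t_j\leq2/j$.

If $h\leq\rho_0/2$, take $j=\lfloor\log(\rho_0/h)\rfloor$ and use $T^h\subseteq T^{\rho_j}$. For larger $h$ the claim holds once $C\geq\log200$. \endproof

\emph{Proof of the planar upper bound in Theorem \ref{th:main}.} We bound the right side of \eqref{eq:kriging}. The variances there are positive and continuous in $\tau\geq0$, so we may assume $\tau>0$. We may also assume that $S$ is nonempty. Write $W(A)=\Var(X(x)|Y_A)$, so that $\Var(Y_x|Y_A)=\tau^2+W(A)$.

Dividing all lengths and all variances by the same number preserves the form of the model. We use this to arrange that
\[
\min\big(\dist(x,S)+\tau^2,\ 1/c\big)=1 .
\]
By \eqref{eq:crude}, $W(A)\leq1$ whenever $c=1$ or $A$ contains a sensor nearest to $x$. A bump of radius $\min(\dist(x,S),1/c)$ at $x$, used in \eqref{eq:dual}, shows that
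\begin{equation}\label{eq:floor}
\tau^2+W(S)\geq(1+\tau^2)/C .
\end{equation}
Thus one helper already gives a bounded ratio, and we may assume that $k$ is large. Let $1/h\geq4$ be an integer. We shall find $A\subseteq S$ with
\begin{equation}\label{eq:goal}
|A|\leq Ch^{-32},\qquad W(A)\leq W(S)+\frac{C(1+\tau^2)}{\log(1/h)} .
\end{equation}
With \eqref{eq:floor} and $1/h$ a small constant multiple of $k^{1/32}$, this proves the bound.

\emph{Step 1: Distant sensors.} Let $S'=S\cap B(x,1/h)$. Then $W(S')\leq1$. Take $S_0=S'$ and $v=u_\emptyset$, so that $v(x)=\|v\|^2=W(S')$. Let $0\leq\chi\leq1$ be a fixed smooth function of $\log|y-x|/\log(1/h)$ that equals one for $|y-x|\leq1$ and zero for $|y-x|\geq1/h$. Then $|\nabla^j\chi|\leq C|y-x|^{-j}/\log(1/h)$ for $j=1,2$. The product rule, the triangle inequality and \eqref{eq:hardy} give
\[
\|\chi v\|\leq\Big(1+\frac C{\log(1/h)}\Big)\|v\| .
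\]
Since $\chi v$ vanishes on $S\setminus S'$, its norm is unchanged if $S_0$ is enlarged to $S$. By \eqref{eq:dual},
\begin{equation}\label{eq:far}
W(S')\leq W(S)+C/\log(1/h).
\end{equation}

\emph{Step 2: Choice of the helpers.} Divide $\Pi$ into square cells of side $h^{10}$. Call a cell crowded if it contains at least $m=h^{-10}$ sensors of $S'$. Let $T$ be a maximal $h$-separated subset of the sensors of $S'$ in crowded cells, and from now on let $S_0=S'\setminus T^h$. No sensor of $S_0$ lies in a crowded cell. Let $A$ consist of $S_0$ and of $m$ sensors from the cell of each $z\in T$. At most $Ch^{-22}$ cells meet $S'$, so $|A|\leq Ch^{-32}$. Also $|T|\leq Ch^{-4}$.

If $T$ is empty, then $A=S'$ and we are done. Otherwise $V(T)\leq2$ by \eqref{eq:crude}. Indeed, if $c<1$, a sensor nearest to $x$ either belongs to $S_0$ or lies within $h$ of $T$. Moreover $V(T^h)\leq W(S')$, because $S'\setminus S_0\subseteq T^h$. If $\dist(x,T)\leq\sqrt h$, then $V(T)\leq\sqrt h$. If not, Theorem \ref{th:thick} applies with $\sigma\geq\sqrt h$. In both cases
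\begin{equation}\label{eq:near}
V(T)\leq W(S')+C/\log(1/h).
\end{equation}

\emph{Step 3: Averaging the noise.} Let $\alpha_z$ be the weight of $X(z)$ in the best predictor of $X(x)$ from $(Y_{S_0},X_T)$. By the isometry that led to \eqref{eq:dual},
\[
\langle u_T,w\rangle=w(x)-\sum_{z\in T}\alpha_zw(z)\qquad\text{for all } w\in H^2(\R^3).
\]
The ball $B(z,h)$ contains no other point of $T\cup S_0$. Taking for $w$ a bump in this ball gives $|\alpha_z|\leq Ch^{-1/2}$.

In the predictor, replace each $X(z)$ by the average of the $m$ selected observations in its cell. By \eqref{eq:crude}, each replacement has mean square error at most $h^{10}(1+\tau^2)$. The new predictor uses only $Y_A$, so
\[
W(A)^{1/2}\leq V(T)^{1/2}+Ch^{-4}h^{-1/2}h^5(1+\tau^2)^{1/2}.
\]
Squaring and using \eqref{eq:near} and \eqref{eq:far} gives \eqref{eq:goal}. \endproof

\section{Lower bounds and the Mat\'ern case}
\label{sec:other}

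In this section $\tau=0$, $d\geq2$, $s=\nu+d/2$, and constants may depend on $d$ and $\nu$. We normalize the covariance and the norm of its reproducing kernel Hilbert space $H^s(\R^d)$ as
\[
K(y)=\int\frac{e^{i\xi\cdot y}}{(c^2+|\xi|^2)^s}\frac{d\xi}{(2\pi)^d},\qquad
\|w\|_c^2=\int(c^2+|\xi|^2)^s|\hat w(\xi)|^2\frac{d\xi}{(2\pi)^d}.
\]
Formulas \eqref{eq:dual} and \eqref{eq:repr} hold with this norm and $V(F)=\Var(X(x)|X_F)$. A bump of height one and radius $r\leq1/c$ has squared norm at most $Cr^{-2\nu}$. We write points of $\R^d$ as $(t,y_d)$ and frequencies as $(\xi',\xi_d)$.

We first bound the error of a Riemann sum along a hyperplane.

\begin{lemma}\label{lem:alias}
Let $c=1$, let $\phi$ be a real Schwartz function on $\R^{d-1}$, and let $\Lambda$ be a translate of $\lambda\mathbb Z^{d-1}$, where $0<\lambda\leq1$. For every height $\eta$,
\[
\E\Big(\lambda^{d-1}\sum_{t\in\Lambda}\phi(t)X(t,\eta)-\int\phi(t)X(t,\eta)\,dt\Big)^2\leq C_\phi\lambda^{2s-1}.
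\]
\end{lemma}

\emph{Proof.} The field $X(\cdot,\eta)$ has spectral density proportional to $(1+|\xi'|^2)^{1/2-s}$. By Poisson summation, the Fourier transform of the error functional has modulus at most $\Phi(\xi')=\sum_{j\neq0}|\hat\phi(\xi'-2\pi j/\lambda)|$, where $j$ ranges over $\mathbb Z^{d-1}$. This sum is bounded uniformly in $\xi'$ and $\lambda$, so $\Phi^2\leq C_\phi\Phi$. Since $\hat\phi$ decreases rapidly, the mean square error is at most $C_\phi\sum_{j\neq0}|j/\lambda|^{1-2s}$. The series converges because $2s-1>d-1$. \endproof

\begin{theorem}\label{th:lower}
If $d\geq2$ and $s>3/2$, then $\inf_k\Gamma_{d,\nu}(k)>0$. If $d=2$ and $\nu=1/2$, then $\Gamma_{d,\nu}(k)\geq1/(C\log k)$ for all $k\geq2$.
\end{theorem}

\emph{Proof.} Take $c=1$, $x=(0,1)\in\R^{d-1}\times\R$ and $P=\{y_d=0\}$. We begin with prediction from $P$. The function
\[
\hat f(\xi')=\frac{\int\cos(\xi_d)\,(1+|\xi|^2)^{-s}\,d\xi_d}{\int(1+|\xi|^2)^{-s}\,d\xi_d}
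\]
is the one-dimensional Mat\'ern correlation of smoothness $s-1/2$, evaluated at $(1+|\xi'|^2)^{1/2}$. Hence $f$ is a real Schwartz function. Put
\[
U=X(x)-\int f(t)X(t,0)\,dt,\qquad u(y)=\E\, UX(y)=K(y-x)-q(y),
\]
where $\hat q(\xi)=\hat f(\xi')(1+|\xi|^2)^{-s}$. Integrating $\hat u$ over $\xi_d$ shows that $u$ vanishes on $P$. Thus $U$ is the prediction error, $u=u_P$, and $\E U^2=V(P)>0$.

Since $s>1$, the function $|\xi|\hat q$ is integrable, so $q$ has a bounded continuous gradient. Also $q$ is even in $y_d$. The kernel $K$ is smooth away from the origin and has a strictly negative radial derivative. Therefore $\nabla u$ is bounded and continuous for $|y_d|\leq1/2$, and
\begin{equation}\label{eq:slope}
\partial_du(t,0)>0\qquad\text{for all } t .
\end{equation}

For small $\lambda$, let $\eta=\lambda^{s-1/2}$, $\Lambda_0=\lambda\mathbb Z^{d-1}$ and $\Lambda_1=\Lambda_0+(\lambda/2,0,\dots,0)$. Consider the two staggered layers
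\[
F=(\Lambda_0\times\{0\})\cup(\Lambda_1\times\{\eta\}).
\]

\emph{Small subsets of $F$.} Let $A\subset F$ have at most $k$ points. The set $F$ is $\lambda/2$-separated, and $|u|\leq C\eta$ on $F$. So we can make $u$ vanish on $A$ by subtracting at most $k$ bumps of radius $\lambda/2$. This leaves $u(x)$ unchanged and raises the norm by at most $Ck\eta\lambda^{-\nu}=Ck\lambda^{(d-1)/2}$. By \eqref{eq:dual},
\begin{equation}\label{eq:few}
V(A)\geq V(P)-Ck\lambda^{(d-1)/2}.
\end{equation}

\emph{The whole of $F$.} Let $\phi(t)=e^{-|t|^2}$ and
\[
D=\frac{\lambda^{d-1}}{\eta}\Big(\sum_{t\in\Lambda_1}\phi(t)X(t,\eta)-\sum_{t\in\Lambda_0}\phi(t)X(t,0)\Big).
\]
As $\lambda\to0$, $\E\, UD$ tends to $\int\phi(t)\partial_du(t,0)\,dt$, which is positive by \eqref{eq:slope}. By Lemma \ref{lem:alias} and the choice of $\eta$, the variable $D$ differs from $\eta^{-1}\int\phi(t)(X(t,\eta)-X(t,0))\,dt$ by a variable of bounded variance. Hence
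\[
\E D^2\leq C+C\int_\R\frac{\min(\xi_d^2,\eta^{-2})}{(1+\xi_d^2)^s}\,d\xi_d\leq CJ,
\qquad
J=\begin{cases}\log(1/\lambda),&s=3/2,\\ 1,&s>3/2.\end{cases}
\]
So for small $\lambda$ there is a number $\beta$ with $\E(U-\beta D)^2\leq V(P)-1/(CJ)$.

Replace the integral in $U$ by its Riemann sum over $\Lambda_0$. By Lemma \ref{lem:alias}, this changes $U$ by at most $C\eta$ in $L^2$, and $\eta J\to0$. The resulting predictor uses only $X_F$. Its series converge in $L^2$ and can be truncated. We obtain, for all sufficiently small $\lambda$, a finite set $S\subset F$ with
\begin{equation}\label{eq:many}
V(S)\leq V(P)-1/(CJ).
\end{equation}

Take $\lambda=k^{-4}$. For large $k$, \eqref{eq:few} and \eqref{eq:many} give $V(A)/V(S)\geq1+1/(CJ)$ for every $A\subseteq S$ with $|A|\leq k$. Lemma \ref{lem:reduce} and monotonicity in $k$ finish the proof. \endproof

\emph{Completion of the proof of Theorem \ref{th:main}.} Theorem \ref{th:lower} with $\nu=1/2$ gives the lower bounds for $d=2$ and $d=3$. For $d>3$, place the sensors in a three-dimensional subspace.

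For the remaining upper bound, return to the unit-variance model with any $\tau\geq0$, and let $\delta=\dist(x,S)$. A nearest sensor $z$ gives $\Var(Y_x|Y_z)\leq2\tau^2+2\min(c\delta,1)$. A bump of radius $\min(\delta,1/c)$ at $x$ gives $\Var(Y_x|Y_S)\geq\tau^2+\min(c\delta,1)/C_d$. Hence $\Gamma_d(k)\leq\Gamma_d(2)<\infty$. \endproof

For the rougher planar fields we use a theorem of Bourdaud and Meyer \cite{bm}: if $0<s<3/2$, then $\|\,|w|\,\|_{H^s}\leq C\|w\|_{H^s}$ for all real $w\in H^s(\R^d)$. The same bound then holds for the positive part $w_+$.

\emph{Proof of Theorem \ref{th:matern}.} Theorems \ref{th:main} and \ref{th:lower} leave only the case $d=2$, $\nu<1/2$. Suppose that the loss does not tend to zero. By Lemma \ref{lem:reduce}, there are $\epsilon>0$, parameters $c_j$ and finite sets $S_j$, with $x=0$, such that
\begin{equation}\label{eq:contra}
V_j(A)\geq(1+\epsilon)V_j(S_j)\qquad\text{for all } A\subseteq S_j \text{ with } |A|\leq j .
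\end{equation}
Here $V_j$ is computed with the parameter $c_j$. Rescale so that $\min(\dist(0,S_j),1/c_j)=1$. Along a subsequence, $c_j\to c\in[0,1]$ and $S_j$ converges to a closed set $F\not\ni0$. Convergence means that each point of $F$ is a limit of points of $S_j$, and that each compact set disjoint from $F$ is eventually disjoint from $S_j$.

If $c>0$, let $X$ be the Mat\'ern field with parameter $c$. If $c=0$, then $\dist(0,S_j)=1$ for large $j$, so $F$ contains a point $z_0$. In that case let $X$ be the fractional Brownian field with spectral density $|\xi|^{-2s}$ and $X(z_0)=0$. Its reproducing kernel Hilbert space has the norm $\|\cdot\|_0$ and consists of the real functions
\begin{equation}\label{eq:fbm}
w(y)=\int(e^{i\xi\cdot y}-e^{i\xi\cdot z_0})|\xi|^{-s}g(\xi)\,d\xi,\qquad g\in L^2 .
\end{equation}
In both cases put $V_\infty=\Var(X(0)|X_F)>0$.

Choose a predictor that uses finitely many points of $F$ and has mean square error less than $(1+\epsilon/2)V_\infty$. When $c=0$, adjust the weight of $z_0$ so that the weights sum to one. Move the points to nearby points of $S_j$ and keep the weights. The mean square errors converge, by dominated convergence in their spectral integrals. This gives sets $A_j\subseteq S_j$ of bounded size with $\limsup V_j(A_j)\leq(1+\epsilon/2)V_\infty$. It remains to prove that $\liminf V_j(S_j)\geq V_\infty$, which contradicts \eqref{eq:contra}.

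We claim that the functions in $H^s$ with compact support disjoint from $F$ are dense among the functions of the limit space that vanish on $F$. In a reproducing kernel Hilbert space, bounded pointwise convergence implies weak convergence, and a subspace has the same weak and strong closures. So it suffices to approximate boundedly and pointwise, which we do in two stages.

First multiply by smooth cutoffs of growing radius. For $c>0$ these multipliers are uniformly bounded on $H^s$. For $c=0$, center them at $z_0$. By scaling, it is enough to bound the cutoff of radius one. In \eqref{eq:fbm}, the frequencies $|\xi|\leq1$ give a smooth function whose value and first two derivatives are locally bounded by $C\|g\|_{L^2}$. The other frequencies give an $H^s$ function plus a constant, both of size at most $C\|g\|_{L^2}$. Hence the product has $H^s$ norm at most $C\|g\|_{L^2}$.

Second, let $w\in H^s$ have compact support and vanish on $F$. For $0<t\leq1$ put $w_t=(w-t)_+-(-w-t)_+$. Its support lies in $\{|w|\geq t\}$, which is disjoint from $F$, and $w_t\to w$ uniformly as $t\to0$. If $\zeta\geq0$ is a smooth cutoff equal to one on the support of $w$, then $(\pm w-t)_+=(\pm w-t\zeta)_+$. Since $s<3/2$, the theorem of Bourdaud and Meyer shows that $w_t$ is bounded in $H^s$. This proves the claim.

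Any nonzero $w\in H^s$ with compact support disjoint from $F$ vanishes on $S_j$ for large $j$. Thus
\[
\liminf_jV_j(S_j)\geq\lim_j\frac{w(0)^2}{\|w\|_{c_j}^2}=\frac{w(0)^2}{\|w\|_c^2}.
\]
By the claim, the supremum of the right side over such $w$ is $V_\infty$. \endproof

\section{Conclusion}
\label{sec:conclusion}

For the planar Gaussian model of \cite{lr}, with high-resolution entropies and time sharing, a decoder of fixed size approximates the entire Slepian-Wolf region uniformly over all sensor placements. The worst-case loss has exact order $1/\log k$. Uniform approximation fails if the sensors occupy one more dimension, or if the field is any smoother within the Mat\'ern family.

Our lower bounds concern the rate of one sensor. They apply to the sum power when that sensor has a much weaker channel than the others, and we do not claim that they describe the sum rate or typical placements. We have not optimized the constants. We also leave open the rate of convergence for planar fields with $\nu<1/2$, and the effect of allowing a source to be split and decoded in several steps.

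\appendix
\begin{center}
PROOF OF LEMMA \ref{lem:mm}
\end{center}

We follow the computation of \cite{mm}. The function $\psi_\rho$ and its gradient are bounded, and its second derivatives are square integrable. Hence multiplication by $\psi_\rho$ is continuous on $H^2(\R^3)$. Smooth functions with compact support in $\R^3\setminus\{0\}$ are dense in $\{w\in H^2:w(0)=0\}$, because the only elements of $H^{-2}(\R^3)$ supported at the origin are multiples of the point mass. So we may assume that $w$ is such a function.

Write $y=\rho e^t\theta$ with $\theta\in\mathbb S^2$, and $w(y)=|y|\,v(t,\theta)$. Then $\psi_\rho w=Gv$, where
\[
G(t)=\frac{3e^t-e^{2t}}6\quad(t\leq0),\qquad G(t)=\frac{3-e^{-t}}6\quad(t\geq0).
\]
If $\Delta_\theta$ denotes the spherical Laplacian, then
\[
\int\Delta w\,\Delta(\psi_\rho w)=\iint(\partial_t^2+3\partial_t+2+\Delta_\theta)v\cdot(\partial_t^2+\partial_t+\Delta_\theta)(Gv)\,dt\,d\theta .
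\]
Expand $v$ in real orthonormal spherical harmonics. Consider one coefficient, again denoted by $v(t)$, for which $-\Delta_\theta$ has eigenvalue $\mu\in\{0,2,6,\dots\}$. Its contribution is
\[
\int Gv\,\big[v''''+2v'''-(1+2\mu)v''-(2+2\mu)v'+\mu(\mu-2)v\big]\,dt .
\]
After integration by parts this becomes
\begin{align*}
\int\Big\{&G(v'')^2+\big[(1+2\mu)G+3G'-2G''\big](v')^2+\big[\mu(G'-G'')+\mu(\mu-2)G\big]v^2\\
&+\tfrac12\big[G''''-2G'''-G''+2G'\big]v^2\Big\}\,dt,
\end{align*}
where the derivatives of $G$ are taken as distributions.

Direct calculation gives $G\geq0$, $G'\geq0$ and $G'-G''\geq0$. Also $\mu(\mu-2)\geq0$. So all three terms on the first line are nonnegative. The function $G$ is twice continuously differentiable, and $G'''$ jumps by one at the origin. On each half-line $G$ is annihilated by $\partial_t(\partial_t-2)(\partial_t^2-1)$. Hence $G''''-2G'''-G''+2G'$ is the unit point mass at the origin, and the contribution is at least $v(0)^2/2$. Summing over the spherical harmonics proves the lemma. \endproof

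\begin{thebibliography}{99}

\bibitem{sw} D. Slepian and J. K. Wolf, ``Noiseless coding of correlated information sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 19, 1973.

\bibitem{rg} A. Roumy and D. Gesbert, ``Optimal matching in wireless sensor networks,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol. 1, 2007.

\bibitem{lr} S. Li and A. Ramamoorthy, ``Rate and power allocation under the pairwise distributed source coding constraint,'' arXiv:0807.2292, 2008.

\bibitem{mm} S. Mayboroda and V. Maz'ya, ``Boundedness of the gradient of a solution and Wiener test of order one for the biharmonic equation,'' \emph{Invent. Math.}, vol. 175, 2009.

\bibitem{jones} P. W. Jones, ``Rectifiable sets and the traveling salesman problem,'' \emph{Invent. Math.}, vol. 102, 1990.

\bibitem{edmonds} J. Edmonds, ``Submodular functions, matroids, and certain polyhedra,'' in \emph{Combinatorial Structures and Their Applications}. Gordon and Breach, 1970.

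\bibitem{cbv} R. Cristescu, B. Beferull-Lozano, and M. Vetterli, ``Networked Slepian-Wolf: Theory, algorithms, and scaling laws,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.

\bibitem{mb} G. Maierbacher and J. Barros, ``Low-complexity coding and source-optimized clustering for large-scale sensor networks,'' arXiv:0809.1330, 2008.

\bibitem{vecchia} A. V. Vecchia, ``Estimation and model identification for continuous spatial processes,'' \emph{J. Roy. Statist. Soc. B}, vol. 50, 1988.

\bibitem{stein02} M. L. Stein, ``The screening effect in kriging,'' \emph{Ann. Statist.}, vol. 30, 2002.

\bibitem{stein11} M. L. Stein, ``When does the screening effect hold?'' \emph{Ann. Statist.}, vol. 39, 2011.

\bibitem{sso} F. Sch\"afer, T. J. Sullivan, and H. Owhadi, ``Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity,'' \emph{Multiscale Model. Simul.}, vol. 19, 2021.

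\bibitem{sko} F. Sch\"afer, M. Katzfuss, and H. Owhadi, ``Sparse Cholesky factorization by Kullback-Leibler minimization,'' \emph{SIAM J. Sci. Comput.}, vol. 43, 2021.

\bibitem{ah} D. R. Adams and L. I. Hedberg, \emph{Function Spaces and Potential Theory}. Springer, 1996.

\bibitem{fil} C. Fefferman, A. Israel, and G. K. Luli, ``The structure of Sobolev extension operators,'' \emph{Rev. Mat. Iberoam.}, vol. 30, 2014.

\bibitem{bm} G. Bourdaud and Y. Meyer, ``Fonctions qui op\`erent sur les espaces de Sobolev,'' \emph{J. Funct. Anal.}, vol. 97, 1991.

\end{thebibliography}

\end{document}
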